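# Robust balanced optimization under arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract** In a balanced optimization problem with vector costs, one seeks a feasible set whose cost-vectors lie as close together as possible. Under the maximum norm, which models discrete scenarios, the best approximation ratio is 2. Other uncertainty sets lead to other norms, and we ask how the best ratio depends on the norm. We fix a norm whose distances can be evaluated, let the dimension be part of the input, and assume a polynomial time feasibility oracle. The answer is a constant $\kappa\in[\sqrt2,2]$ that measures the large cross-polytopes of the norm. Every ratio above $\kappa$ is achievable in time $n^{O(\log n)}$, and every ratio below $\kappa$ requires exponentially many oracle calls. Every ratio above the James constant of the norm, which equals $\kappa$ for the $\ell_p$ and Schatten norms, is achievable in polynomial time. In general the quasi-polynomial bound cannot be avoided: we construct a norm with $\kappa<2$ for which every ratio below 2 requires $n^{(\log n)^{1-o(1)}}$ oracle calls. If the cross-polytopes can be constructed efficiently, ratios below $\kappa$ are NP-hard for paths, cuts, spanning trees, Horn-SAT and assignments, even with sum costs.

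**Keywords** Balanced optimization · Robust optimization · Normed spaces · Computational complexity · Approximation

**Mathematics Subject Classification** 90C27 · 68W25 · 46B20

## 1 Introduction

We study how the approximability of robust balanced optimization depends on the shape of the uncertainty set. Our results concern a whole family of problems, and we use the assignment problem to introduce them.

Suppose that each entry $(i,j)$ of a square matrix carries a vector $\mathbf c(i,j)\in\mathbb R^d$. A scenario is a vector $f$ from an uncertainty set $U\subseteq\mathbb R^d$, and in this scenario the entry costs $\langle f,\mathbf c(i,j)\rangle$. The worst-case imbalance of an assignment $A$ is

$$\Delta(A)=\max_{f\in U}\Big(\max_{(i,j)\in A}\langle f,\mathbf c(i,j)\rangle-\min_{(i,j)\in A}\langle f,\mathbf c(i,j)\rangle\Big).$$

If $U$ is compact and spans $\mathbb R^d$, then $\|x\|=\max_{f\in U}|\langle f,x\rangle|$ is a norm, and $\Delta(A)$ is the diameter of the selected cost-vectors in this norm. Every norm arises in this way. A box of scenarios gives the $\ell_1$ norm, and a round ball gives the Euclidean norm.

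Ficker et al. (2018) treat discrete scenarios: $U$ consists of the $d$ unit vectors, and the norm is the maximum norm. They give a 2-approximation for every problem with a polynomial time feasibility oracle, and they prove that 2 is best-possible for many of these problems. Their algorithm uses only the triangle inequality, so it works for every norm. Their lower bounds use the maximum norm. This raises a question that appears not to have been asked: *what is the best ratio for a given norm?*

A natural guess is Jung's constant, which compares the diameter of a set with that of its smallest enclosing ball. Indeed, the known algorithms guess a ball around the optimal solution and hand its contents to the oracle. This guess turns out to be wrong, and our algorithm does not look for an enclosing ball.

### 1.1 Related literature

Two lines of work are relevant: one on selecting sets of small diameter, and one on partial concept classes in learning theory.

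Let us begin with the first. The oracle framework for balanced optimization is due to Martello et al. (1984), and Ficker et al. (2018) extend it to vector costs. Bertsimas et al. (2004) use general norms to describe uncertainty in linear programming. Fleischer and Xu (2010) study color-spanning sets of minimum diameter. For choosing $q$ points of minimum diameter in high-dimensional Euclidean space, Afshani and Hatami (2008) give a $(\sqrt2+\varepsilon)$-approximation and prove hardness below $\sqrt{4/3}$.

Fleischmann et al. (2023) study partitions into a fixed number of clusters of small diameter in $\ell_1$ and $\ell_2$. Like them, we follow Trevisan (2000) in using Hadamard vectors for lower bounds. The reductions in Sect. 4.3 are of the kind used for problems with conflicting pairs; see Darmann et al. (2011). For $\ell_p$, our thresholds agree with the Jung constants of $L_p$ computed by Pichugov (1988). We know of no earlier result that determines the threshold for an arbitrary norm.

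We now turn to the second line. Alon et al. (2021) extend classes of partial Boolean functions to small classes of total functions. They obtain polynomial size from bounded Littlestone dimension, using the algorithm of Littlestone (1988), and quasi-polynomial size from bounded VC dimension, by counting shattered sets. Algorithm 1 and the count in Theorem 1 adapt these two arguments. A precursor in graph theory is the bound of Balas and Yu (1989) on maximal independent sets in graphs without large induced matchings. Bourneuf et al. (2025) apply partial concept classes to domination and coloring problems with a gap between small and large distances.

Alon et al. also derive a quasi-polynomial lower bound from the graphs of Balodis et al. (2021), and Theorem 4 starts from their construction. The new work there is to realize it in a norm without wide cross-polytopes. Likewise, the new step in Theorem 2 is a bound on the Littlestone dimension in terms of the James constant.

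### 1.2 Our results

In Sect. 2 we attach constants $2\ge\kappa_2\ge\kappa_3\ge\cdots\ge\kappa\ge\sqrt2$ to a norm, where $\kappa=\lim\kappa_k$ and $\kappa_2$ is the James constant. Let $n$ be the size of the ground set. The algorithms assume that distances can be evaluated.

- For every problem in the framework and every $k$, ratio $\kappa_k$ is achievable in time $n^{O(k\log n)}$ (Sect. 3.2). Every ratio below $\kappa$ requires $2^{n/2}$ oracle calls (Sect. 4.1). Thus $\kappa$ is the exact threshold of the framework for quasi-polynomial time.
- Every ratio above $\kappa_2$ is achievable in polynomial time (Sect. 3.3). In particular, the factor 2 can be beaten for every uniformly non-square norm. This includes a norm for which enclosing balls give nothing better than 2.
- The previous statement fails for $\kappa_3$. There is a norm with $\kappa_3<2$ for which every ratio below 2 requires $n^{(\log n)^{1-o(1)}}$ oracle calls (Sect. 4.2).
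- If the configurations defining $\kappa$ can be constructed in polynomial time, then every ratio below $\kappa$ is NP-hard for connecting path, spanning tree, $s,t$-cut and Horn-SAT (Sect. 4.3). The same holds for assignment, even with sum costs (Sect. 5).

## 2 The framework

We fix a norm $\|\cdot\|$ on the real sequences with finitely many nonzero entries. Padding with zeros gives a norm on every $\mathbb R^d$. We write $|x|$ for the Euclidean norm and $e_1,e_2,\dots$ for the unit vectors.

An instance consists of a ground set $X$ with $n\ge2$ elements, a nonempty system $\mathcal F$ of feasible subsets, and a cost-vector $\mathbf c(x)\in\mathbb R^d$ for each $x\in X$. The dimension $d$ is part of the input. The *imbalance* of $Y\subseteq X$ is

$$\Delta(Y)=\max_{x,y\in Y}\|\mathbf c(x)-\mathbf c(y)\|,$$

and we seek a feasible set of minimum imbalance. Given $Y\subseteq X$, the *feasibility oracle* returns a feasible subset of $Y$ or reports that there is none. Our running times count an oracle call, and the evaluation or comparison of distances, as one step.

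For $k\ge2$, a *$k$-cross* consists of vectors $w_1,\dots,w_k$ with

$$\|w_i+w_j\|\le1\quad\text{and}\quad\|w_i-w_j\|\le1\qquad\text{for all }i\ne j.$$

Its *width* is $\min_i\|2w_i\|$. The points $\pm w_i$ form a cross-polytope whose edges have length at most 1 and whose shortest diagonal has length equal to the width. We define

$$\kappa_k=\sup\{\text{width of a }k\text{-cross}\},\qquad\kappa=\lim_{k\to\infty}\kappa_k.$$

The sequence $\kappa_k$ is nonincreasing. The triangle inequality gives $\|w_i\|\le1$, so $\kappa_2\le2$. By the theorem of Dvoretzky (1961), our space contains almost isometric copies of every finite-dimensional Euclidean space. Hence $\kappa\ge\sqrt2$.

Substituting $w_1=(x+y)/2$ and $w_2=(x-y)/2$ shows that $\kappa_2$ is the least number such that

$$\min\{\|x+y\|,\|x-y\|\}\le\kappa_2\qquad\text{whenever }\|x\|,\|y\|\le1.\tag{1}$$

This number is known as the James constant, and the norm is called *uniformly non-square* if $\kappa_2<2$.

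We call a norm *explicit* if, for every fixed $\mu<\kappa$, a $k$-cross of width at least $\mu$ with rational coordinates can be computed in time polynomial in $k$. This notion is needed only for NP-hardness.

Here are some examples. For the Schatten norms, the coordinates are arranged as a matrix. The last example is the norm of Bynum (1972),

$$N(x)=\max\{|x^+|,|x^-|\},$$

where $x^+$ and $x^-$ are the positive and negative parts of $x$.

**Proposition 1**

(i) *For $1\le p\le\infty$, the $\ell_p$ norm and the Schatten $p$-norm are explicit and satisfy $\kappa=\kappa_2=2^{\max\{1/p,\,1-1/p\}}$.*

(ii) *The norm $N$ satisfies $\kappa_2\le\sqrt3$.*

*Proof* (i) Let $1<p<\infty$ and $s=\max\{p,p/(p-1)\}$. The inequalities of Clarkson (1936) and, for Schatten norms, McCarthy (1967) give $\|x+y\|^s+\|x-y\|^s\le2^s$ on the unit ball. Hence $\kappa_2\le2^{1-1/s}$, which is the stated value. For $p\in\{1,\infty\}$ the upper bound is trivial.

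For $p\ge2$, the vectors $2^{-1/p}e_i$ form a cross of width $2^{1-1/p}$. For $p\le2$, take $k$ rows of a Sylvester–Hadamard matrix of order $d<2k$. The sum and the difference of two rows each have $d/2$ nonzero entries, all equal to $\pm2$. Dividing the rows by $2(d/2)^{1/p}$ gives a cross of width $2^{1/p}$. For explicitness, round the scaling factors down to nearby rationals. For Schatten norms, use diagonal matrices.

(ii) All reals $a,b$ satisfy

$$2(a^+)^2+2(b^+)^2\le((a+b)^+)^2+(a-b)^2.$$

Indeed, if $a+b\ge0$, the right side equals $2a^2+2b^2$. Otherwise at most one of $a,b$ is positive, and if $a>0$ then $a-b>2a$.

Let $w_1,w_2$ be a 2-cross. After changing signs we may assume $N(w_i)=|w_i^+|$. Summing the inequality over the coordinates and using $|x|^2\le2N(x)^2$, we obtain

$$2N(w_1)^2+2N(w_2)^2\le N(w_1+w_2)^2+2N(w_1-w_2)^2\le3.$$

So the width is at most $\sqrt3$. □

**Remark 1** Under $N$, the vectors $e_1,\dots,e_m$ have imbalance 1. Suppose a ball with center $z$ and radius $\rho\le1$ contains them. Then $|z^+|\le N(z)\le2$, so some coordinate $z_i$ is at most $2/\sqrt m$. Therefore $\rho\ge N(e_i-z)\ge1-2/\sqrt m$. Enclosing balls thus certify no ratio below 2, whereas Theorem 2 gives ratio $\sqrt3+\varepsilon$ in polynomial time.

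## 3 Algorithms for robust balanced optimization under a norm

We present a single algorithm (Sect. 3.1) and bound its running time in two ways (Sects. 3.2 and 3.3).

### 3.1 The algorithm

Fix a target ratio $\lambda\ge1$ and a guess $D$ for the optimal value. Two elements are *near* if their cost-vectors are at distance at most $D$, and *far* if the distance exceeds $\lambda D$. For $u\in Y\subseteq X$, let $Y_u$ be the set of elements of $Y$ that are near $u$.

The *depth* $r(Y)$ is 0 if $Y$ contains no far pair. Otherwise,

$$r(Y)=1+\max_{u,v\in Y\text{ far}}\min\{r(Y_u),r(Y_v)\}.\tag{2}$$

This is well defined, because $Y_u$ and $Y_v$ are proper subsets of $Y$ when $u$ and $v$ are far.

Informally, the idea is as follows. Suppose we know that the optimal solution lies in $Y$. If it contains $u$, we may pass from $Y$ to $Y_u$, and we count this as progress if the depth drops. The elements that yield no progress cannot include a far pair, so we can give all of them to the oracle at once.

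**Algorithm 1**

```
1: for each D in { ‖c(x) − c(y)‖ : x, y ∈ X } do
2:     Search(X)
3: Output a stored set of smallest imbalance.

   procedure Search(Y)
4:     K := { u ∈ Y : r(Y_u) ≥ r(Y) }
5:     if K contains a feasible set then store one
6:     for each u ∈ Y \ K do
7:         Search(Y_u)
```

**Lemma 1** *Algorithm 1 is a $\lambda$-approximation algorithm. If $r(X)\le t$ for every guess $D$, then it runs in time $n^{O(t+1)}$.*

*Proof* The set $K$ contains no far pair, since such a pair would give $r(Y)\ge1+r(Y)$ by (2). Hence every set stored for the guess $D$ has imbalance at most $\lambda D$.

Let $S$ be optimal and consider the guess $D=\Delta(S)$. We show by induction on $r(Y)$ that Search$(Y)$ stores a set whenever $S\subseteq Y$. If $S\subseteq K$, this happens in line 5. Otherwise there is an element $u\in S\setminus K$. Then $S\subseteq Y_u$ and $r(Y_u)<r(Y)$, and the induction hypothesis applies.

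The depth drops in each recursive call, so there are $n^{O(t+1)}$ calls. For $j\ge1$, we have $r(Y)\ge j$ if and only if some far pair $u,v\in Y$ has $r(Y_u),r(Y_v)\ge j-1$. This can be tested recursively in time $n^{O(j)}$. Line 4 needs these tests only for $j\le t+1$. □

If $D=0$ or $\lambda\ge2$, then no set $X_u$ contains a far pair, and so $r(X)\le1$. In the next two proofs we may therefore assume $\lambda<2$ and, after scaling, $D=1$.

### 3.2 Quasi-polynomial time

**Theorem 1** *For every norm, every $k\ge2$ and every $\lambda\ge\kappa_k$, Algorithm 1 runs in time $n^{O(k\log n)}$. In particular, every fixed ratio above $\kappa$ is achievable in time $n^{O(\log n)}$.*

*Proof* Call a set of far pairs *crossing* if any two elements taken from different pairs are near. Let $\Phi(Y)$ be the number of crossing sets of pairs within $Y$, including the empty set.

Suppose that $k$ pairs $\{u_i,v_i\}$ are crossing, and put $w_i=(\mathbf c(u_i)-\mathbf c(v_i))/2$. For $i\ne j$,

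$$\begin{aligned}2(w_i+w_j)&=(\mathbf c(u_i)-\mathbf c(v_j))+(\mathbf c(u_j)-\mathbf c(v_i)),\\2(w_i-w_j)&=(\mathbf c(u_i)-\mathbf c(u_j))+(\mathbf c(v_j)-\mathbf c(v_i)).\end{aligned}$$

So the $w_i$ form a $k$-cross of width greater than $\lambda\ge\kappa_k$, which is impossible. Hence every crossing set has at most $k-1$ pairs, and $\Phi(X)\le n^{2(k-1)}$.

Next we show that every far pair $u,v\in Y$ satisfies

$$\Phi(Y)\ge\Phi(Y_u)+\Phi(Y_v).\tag{3}$$

Let $\mathcal A$ and $\mathcal B$ be the families of crossing sets within $Y_u$ and $Y_v$. Adding the pair $\{u,v\}$ to a member of $\mathcal A\cap\mathcal B$ gives a crossing set within $Y$. This set belongs to neither family, because $v\notin Y_u$ and $u\notin Y_v$. Different members give different sets. Thus $\Phi(Y)\ge|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|$, which is (3).

By (2), (3) and induction, $\Phi(Y)\ge2^{r(Y)}$. Therefore $r(X)\le2(k-1)\log_2n$, and Lemma 1 completes the proof. □

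### 3.3 Polynomial time

We now show that the depth is bounded by a constant when $\lambda>\kappa_2$. We use a classical notion from Banach space theory.

A *$\delta$-tree of height 0* is a single vector, called its root. A *$\delta$-tree of height $h+1$* consists of two $\delta$-trees of height $h$, whose roots $z_0,z_1$ satisfy $\|z_0-z_1\|\ge\delta$, together with the new root $(z_0+z_1)/2$. James (1964, 1972) proved that uniformly non-square spaces do not have the finite tree property. In our terms:

(J) *If $\kappa_2<2$, then for every $\delta>0$ there is an $h$ such that no ball of radius 1 contains a $\delta$-tree of height $h$.*

**Theorem 2** *For every norm and every fixed $\lambda>\kappa_2$, Algorithm 1 runs in polynomial time.*

*Proof* Since we may assume $\lambda<2$, we have $\kappa_2<2$. Put $\delta=\lambda-\kappa_2$. Call a vector $p$ a *center* of $Y$ if $\|p-\mathbf c(y)\|\le1$ for all $y\in Y$. We prove the following claim by induction on $h$.

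*If $r(Y)\ge h+1$, then the convex hull of $\mathbf c(Y)$ contains a $\delta$-tree of height $h$ whose root is within distance $\kappa_2/2$ of every center of $Y$.*

For $h=0$, choose a far pair $u,v\in Y$, and let $z$ be the midpoint of $\mathbf c(u)$ and $\mathbf c(v)$. Let $p$ be a center of $Y$. The vectors $x=\mathbf c(u)-p$ and $y=\mathbf c(v)-p$ lie in the unit ball, and $\|x-y\|>\kappa_2$. By (1), $\|z-p\|=\|x+y\|/2\le\kappa_2/2$.

For $h\ge1$, choose a far pair $u,v\in Y$ with $r(Y_u),r(Y_v)\ge h$. The induction hypothesis gives trees of height $h-1$ for $Y_u$ and $Y_v$, with roots $z_0$ and $z_1$. Now $\mathbf c(u)$ is a center of $Y_u$, and $\mathbf c(v)$ is a center of $Y_v$. Hence

$$\|z_0-z_1\|\ge\|\mathbf c(u)-\mathbf c(v)\|-\tfrac{\kappa_2}2-\tfrac{\kappa_2}2>\delta.$$

The two trees therefore combine into a $\delta$-tree of height $h$ with root $z=(z_0+z_1)/2$. Every center of $Y$ is a center of both $Y_u$ and $Y_v$. It is thus within $\kappa_2/2$ of both $z_0$ and $z_1$, and so of $z$. This proves the claim.

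Take $h$ from (J). If $r(X)\ge h+2$, then $r(X_u)\ge h+1$ for some $u$. By the claim, the ball of radius 1 around $\mathbf c(u)$ contains a $\delta$-tree of height $h$, a contradiction. So $r(X)\le h+1$, and Lemma 1 applies. □

## 4 The complexity of robust balanced optimization under a norm

We first prove two unconditional lower bounds on the number of oracle calls (Sects. 4.1 and 4.2). They concern algorithms that access $\mathcal F$ only through the oracle, and they place no limit on other computation. We then consider specific problems (Sect. 4.3).

### 4.1 Ratios below κ

Suppose that $X$ is partitioned into pairs. A subset of $X$ is *pair-free* if it contains none of these pairs entirely.

**Lemma 2** *Let each pair have imbalance at least $\mu>1$, and let $\mathcal S$ be a family of sets of imbalance at most 1. Let $\tau$ be the least number of pair-free sets such that each member of $\mathcal S$ is contained in one of them. Then every deterministic algorithm with ratio $\lambda<\mu$ makes at least $\tau$ oracle calls on some instance with these costs.*

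*Proof* Let $\mathcal F_0$ consist of the pairs, and let $\mathcal F_S=\mathcal F_0\cup\{S\}$ for $S\in\mathcal S$. In each of these instances, let the oracle return the first pair contained in the query whenever there is one.

Run the algorithm on $\mathcal F_0$. If it makes fewer than $\tau$ calls, then some $S\in\mathcal S$ is contained in none of its pair-free queries. On $\mathcal F_S$ the algorithm receives the same answers, and so it outputs a pair. This output has imbalance at least $\mu$, while the optimum is at most 1. □

**Theorem 3** *For every norm, every $\lambda<\kappa$ and every even $n\ge4$, a deterministic $\lambda$-approximation algorithm needs at least $2^{n/2}$ oracle calls on some instance with $n$ elements.*

*Proof* Let $k=n/2$, and take a $k$-cross of width $\mu>\max\{\lambda,1\}$. The $i$-th pair has cost-vectors $w_i$ and $-w_i$. Let $\mathcal S$ consist of the $2^k$ sets with one element from each pair. They have imbalance at most 1, and a pair-free set contains at most one of them. Now apply Lemma 2. □

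### 4.2 A norm that requires quasi-polynomial time

Theorems 1 and 2 leave open whether polynomial time always suffices above $\kappa$. It does not.

We use Corollary 3 of Balodis et al. (2021): there are graphs $G_1,G_2,\dots$ and numbers $m_t\to\infty$ such that the edges of $G_t$ can be partitioned into $m_t$ complete bipartite graphs (bicliques), while

$$\chi(G_t)\ge m_t^{(\log m_t)^{1-o(1)}}.\tag{4}$$

**Theorem 4** *There is a norm, within a factor $\sqrt2$ of the Euclidean norm, with the following properties.*

(i) *We have $\kappa_3\le1.9996$, so ratio $1.9996$ is achievable in time $n^{O(\log n)}$.*

(ii) *For infinitely many $n$, every deterministic algorithm with ratio below 2 needs $n^{(\log n)^{1-o(1)}}$ oracle calls.*

*Proof* Take the disjoint union of the graphs $G_t$, with isolated vertices removed. Let $(A_i,B_i)$, $i=1,2,\dots$, be the sides of its bicliques. Name the coordinates $u_1,v_1,u_2,v_2,\dots$, and define for each vertex $z$

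$$S_z=\{u_i:z\in A_i\}\cup\{v_i:z\in B_i\}.$$

Two distinct coordinates are *linked* if they lie in a common set $S_z$. Note that $u_i$ and $v_i$ are not linked. Let $Z_i$ be the set of coordinates outside $\{u_i,v_i\}$ that are linked to neither $u_i$ nor $v_i$. We claim that

$$\text{for }i\ne j,\quad Z_i\text{ meets }\{u_j,v_j\}\quad\text{or}\quad Z_j\text{ meets }\{u_i,v_i\}.\tag{5}$$

Otherwise the links between $\{u_i,v_i\}$ and $\{u_j,v_j\}$ touch all four coordinates, and so they contain a perfect matching. Suppose $u_i$ is linked to $u_j$ and $v_i$ to $v_j$. Then there are vertices $z\in A_i\cap A_j$ and $z'\in B_i\cap B_j$, and the edge $zz'$ lies in two bicliques, a contradiction. The other matching is excluded in the same way, with $A_j$ and $B_j$ exchanged. This proves (5).

We now define the norm:

$$p_i(x)=\Big((x(u_i)-x(v_i))^2+\tfrac1{16}\sum_{a\in Z_i}x(a)^2\Big)^{1/2},\qquad\|x\|=\max\Big\{N(x),\ \sup_ip_i(x)\Big\}.$$

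Each $p_i$ is a seminorm that obeys the parallelogram law, and $p_i(x)\le\sqrt2|x|$. Hence $|x|/\sqrt2\le\|x\|\le\sqrt2|x|$.

(i) Suppose there is a 3-cross of width greater than $1.9996$. Each of its vectors has squared norm greater than $0.9996$. Any two of them form a 2-cross for $N$. By Proposition 1(ii), two of the three vectors, say $w$ and $w'$, satisfy $N(w),N(w')\le\sqrt3/2$. Their norms must therefore come from the seminorms: there are $i,j$ with

$$p_i(w)^2>0.9996,\qquad p_j(w')^2>0.9996.$$

The parallelogram law gives

$$p_i(w)^2+p_i(w')^2=\tfrac12\big(p_i(w+w')^2+p_i(w-w')^2\big)\le1.$$

Thus $p_i(w')^2<0.0004$, and likewise $p_j(w)^2<0.0004$. In particular, $i\ne j$.

By (5) and symmetry, we may assume that $Z_i$ contains a coordinate $b\in\{u_j,v_j\}$. Then $w'(b)^2<16\cdot0.0004$, so $|w'(b)|<0.08$. At the other coordinate of $\{u_j,v_j\}$, the entry of $w'$ has absolute value at most $N(w')<0.867$. Finally, $|w'|^2\le2N(w')^2\le3/2$. Together these bounds give

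$$p_j(w')^2<(0.867+0.08)^2+\tfrac3{32}<0.991,$$

a contradiction. The running time follows from Theorem 1.

(ii) Let $X$ consist of the $n=2m_t$ coordinates that belong to $G_t$, with pairs $\{u_i,v_i\}$ and costs $\mathbf c(a)=e_a$. Each pair has imbalance at least $p_i(e_{u_i}-e_{v_i})=2$.

Let $a$ and $b$ be linked. Then $N(e_a-e_b)=1$. If one of them lies in $\{u_i,v_i\}$, the other lies outside $\{u_i,v_i\}\cup Z_i$, so $p_i(e_a-e_b)=1$. If neither lies in $\{u_i,v_i\}$, then $p_i(e_a-e_b)^2\le1/8$. Hence every set $S_z$ has imbalance at most 1.

Apply Lemma 2 to the sets $S_z$ with $z$ a vertex of $G_t$. If $Y$ is pair-free, then $\{z:S_z\subseteq Y\}$ is independent in $G_t$, because an edge of the $i$-th biclique would put both $u_i$ and $v_i$ in $Y$. So $\tau\ge\chi(G_t)$, and (4) gives the bound. □

**Remark 2** Theorems 3 and 4(ii) extend to randomized algorithms, at the cost of a factor $O(n)$. Consider an algorithm that makes at most $Q$ calls and succeeds with probability at least $1/2$. For each $S\in\mathcal S$, a run on $\mathcal F_0$ contains $S$ in a pair-free query or output with probability at least $1/2$. Since $|\mathcal S|\le3^{n/2}$, with positive probability $n$ independent runs do so for all $S$. Hence $n(Q+1)\ge\tau$.

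### 4.3 Paths, trees, cuts and Horn-SAT

In the connecting path, spanning tree and $s,t$-cut problems, the ground set is the edge set of a graph. In Horn-SAT it is the set of literals of a Horn formula, and the feasible sets are the satisfying truth assignments. Our reductions start from the following NP-complete problem.

**Problem:** 3SAT
**Instance:** Variables $x_1,\dots,x_k$ and $m$ clauses, each with three literals on distinct variables.
**Question:** Is there a truth assignment that satisfies all clauses?

Given an explicit norm and $1\le\lambda<\kappa$, fix a rational $\mu$ with $\lambda<\mu<\kappa$ and compute a $k$-cross of width at least $\mu$. The *literal vector* of $x_i$ is $w_i$, and that of $\bar x_i$ is $-w_i$. Literal vectors have norm between $\mu/2$ and 1. Two of them are at distance at least $\mu$ if the literals are complementary, and at most 1 otherwise.

**Theorem 5** *For every explicit norm and every $\lambda<\kappa$, it is NP-hard to approximate the robust balanced connecting path, spanning tree, $s,t$-cut and Horn-SAT problems within ratio $\lambda$.*

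*Proof* In each construction, every clause receives three elements that carry its literal vectors. All other elements have cost $\mathbf0$.

- *Connecting path and spanning tree.* Take nodes $s=z_0,z_1,\dots,z_m=t$. Join $z_{j-1}$ to $z_j$ by three internally disjoint paths of two edges. The first edges of these paths carry the literal vectors of clause $j$.
- *$s,t$-Cut.* Join $s$ to $t$ by $m$ internally disjoint paths of three edges. The edges of path $j$ carry the literal vectors of clause $j$.
- *Horn-SAT.* For each $j$, take new variables $y_{j1},y_{j2},y_{j3}$ and the clause $(\bar y_{j1}\vee\bar y_{j2}\vee\bar y_{j3})$. The three negated literals carry the literal vectors of clause $j$.

In each case, every feasible set contains one of the three elements of each clause. Conversely, any choice of one element per clause extends to a feasible set by adding elements of cost $\mathbf0$.

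If the formula is satisfiable, choosing true literals gives imbalance at most 1. If it is not, every feasible set contains two complementary literal vectors and has imbalance at least $\mu>\lambda$. □

**Remark 3** An individual problem can be easier than the framework as a whole. For 2SAT, the exact algorithm of Ficker et al. (2018) works for every norm.

A less obvious case is the $q$-uniform set system, in which any $q$ elements are feasible. It is hard below 2 under the maximum norm. Consider instead $\|x\|=\max\{\|x\|_\infty,|x|/\sqrt2\}$. The unit vectors show that this norm is explicit with $\kappa=2$. Nevertheless, the problem has a polynomial time 1.9-approximation.

To see this, guess the optimal value and scale it to 1. By Jung's theorem, an optimal set lies in a Euclidean ball of radius 1. It therefore lies in a Euclidean ball of radius 1.1 whose center is determined by a constant number of its points (Bădoiu and Clarkson 2003). Guess this ball, move its center to the origin, and discard the points outside it.

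If two remaining points are at distance greater than 1.9, then in some coordinate one is above $0.8$ and the other is below $-0.8$. No point of the ball has two coordinates of absolute value above $0.8$. So the sign of this coordinate properly 2-colors the graph formed by such pairs. A maximum independent set in this bipartite graph has at least $q$ elements and imbalance at most 1.9.

## 5 A special case of the assignment problem: sum costs

In the assignment problem with *sum costs* (Kamura and Nakamori 2014), every row and every column has a vector, and the cost of an entry is the sum of the two. For the maximum norm, Ficker et al. (2018) prove hardness below $4/3$. We show that sum costs do not lower the threshold $\kappa$ for any explicit norm.

**Theorem 6** *For every explicit norm and every $\lambda<\kappa$, it is NP-hard to approximate the robust balanced assignment problem with sum costs within ratio $\lambda$.*

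*Proof* We place rows and columns at points of the space. The cost of an entry is the position of its column minus the position of its row. These are sum costs.

Take $\mu$ and the literal vectors as in Sect. 4.3, so that $1<\mu<2$. Fix a rational $\varepsilon\in(0,1)$ with $\lambda(1+\varepsilon)<\mu$, and put $R=4/(\mu-1)$.

Consider a clause with literal vectors $\ell_1,\ell_2,\ell_3$. For $h=1,2,3$, *route* $h$ runs straight from $2\ell_h$ to $R\ell_h$, and then straight to $R\ell_1$. All its points have norm at most $R$. They also have norm at least $\mu$. On the first segment this is clear. A point of the second segment is within $R/2$ of an endpoint, whose norm is at least $R\mu/2$. Its norm is thus at least $R(\mu-1)/2=2$.

Divide each segment into $\lceil R/\varepsilon\rceil$ equal steps, each of length at most $\varepsilon$. This gives points $p_{h,1}=2\ell_h,\dots,p_{h,M}=R\ell_1$, where $M$ is a constant. Put $p_{h,0}=\ell_h$. The gadget of the clause consists of

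- a row and a column, both labeled $(h,i)$, at $p_{h,i}$, for all $h=1,2,3$ and $0\le i\le M$;
- a *start row* at the origin;
- an *end column* at $R\ell_1$.

Let $g=2(R+2)w_1$, so that $\|g\|\ge R+2$. Translate the gadget of clause $j$ by $jg$, for $j=1,\dots,m$. Finally, add an *anchor row* and an *anchor column* at the origin. This completes the instance.

Suppose the formula is satisfiable. In each gadget, choose an $h$ whose literal is true. Assign the start row to column $(h,0)$, row $(h,i)$ to column $(h,i+1)$ for $i<M$, and row $(h,M)$ to the end column. Assign every other row to the column with the same label, and the anchor row to the anchor column. Each selected cost is either the vector of a true literal or has norm at most $\varepsilon$. The imbalance is therefore at most $1+\varepsilon$.

Conversely, consider an assignment with imbalance below $\mu$. Suppose the two anchors are not assigned to each other. Then their entries have costs $jg+y$ and $-(j'g+y')$, where $j,j'\ge1$ and $\|y\|,\|y'\|\le R$. These costs are at distance at least $2\|g\|-2R\ge4$, which is impossible. So the cost $\mathbf0$ is selected, and every selected cost has norm below $\mu$.

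Now look at a start row. The columns outside its gadget are at distance at least $\|g\|-R\ge2$ from it. The columns on its routes, including the end column, are at distance at least $\mu$. The row must therefore be assigned to a column $(h,0)$ of its own gadget, at cost $\ell_h$. Thus a literal vector is selected from every clause. No two of these literals are complementary, so the formula is satisfiable.

Since $\lambda(1+\varepsilon)<\mu$, a $\lambda$-approximation algorithm would decide 3SAT. □

Combining Proposition 1 with Theorems 2, 5 and 6 gives the following.

**Corollary 1** *Let $1\le p\le\infty$, and consider the $\ell_p$ norm or the Schatten $p$-norm. For robust balanced connecting path, spanning tree, $s,t$-cut, Horn-SAT and assignment (with or without sum costs), every fixed ratio above $2^{\max\{1/p,\,1-1/p\}}$ is achievable in polynomial time, and every smaller ratio than this value is NP-hard.*

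## 6 Conclusion

The factor 2 in robust balanced optimization is the value, for discrete scenarios, of a constant $\kappa$ that is defined for every norm. In the oracle framework, this constant separates the ratios achievable in quasi-polynomial time from those requiring exponential time. Polynomial time suffices above the James constant, but not always above $\kappa$.

Several questions remain open. We do not know whether the lower bound of Theorem 4 has a counterpart for a specific problem, such as assignment, under a standard complexity assumption. Nor do we have a description of the norms for which polynomial time suffices for every ratio above $\kappa$. Finally, Remark 3 shows that the $q$-uniform set system is governed by a different constant, which we have not determined.
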